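\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Mean}{\mathrm{Mean}}

\title{Learning Gaussian Halfspaces with Random Classification Noise\\
via Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Diakonikolas, Kane, Wang, and Zarifis showed that a halfspace of
bias $p$ can be learned to excess error $\eps$, under the Gaussian distribution on
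$\R^d$ and random classification noise of rate $\eta$, from
$N=\widetilde O\big(d/((1-2\eta)\eps)+d/\max\{(1-2\eta)p,\eps\}^2\big)$ samples in
time $O(dN/\eps^2)$. We give a short, self-contained proof of this theorem.
Integration by parts turns any weight function into a statistic whose mean is
exactly proportional to the coefficient vector of the target, threshold included.
Our algorithm puts the weight on a band around its current hypothesis, estimates
the mean, normalizes it, and halves the band. It has no step size, no search over
thresholds, and no hypothesis selection. It is told neither $\eta$ nor $p$, and it
runs in time $O(dN)$.
\end{abstract}

\section{Introduction}

A halfspace labels a point $x\in\R^d$ by $\sign(w\cdot x+t)$, for a weight vector
$w$ and a threshold $t$; we take $\sign(0)=1$. Random Classification Noise
(RCN)~\cite{AL88} corrupts these labels by independent flips at a fixed rate
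$\eta<1/2$. This paper is about recovering a halfspace from standard Gaussian
examples whose labels have been corrupted in this way.

\paragraph{The Role of the Threshold.}
If running time is ignored, $\widetilde O(d/((1-2\eta)\eps))$ samples suffice for
excess error $\eps$~\cite{MN06}. For $t=0$ and constant $\eta$, efficient
algorithms attain this rate~\cite{YZ17,ZL21}. Arbitrary thresholds were treated by
Diakonikolas, Diakonikolas, Kane, Wang, and Zarifis~\cite{DDKWZ23}. Their main
theorem gives an efficient learner that pays one additional term, quadratic in the
inverse bias of the target. In a separate result, which we do not revisit, they
show that efficient Statistical Query algorithms need such a quadratic dependence.

Their learner optimizes only the weight vector. It does so once for each threshold
on a fine grid, and every run is a nonsmooth, nonconvex descent with a delicate
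analysis. We ask:
\begin{center}
\emph{Can the weight vector and the threshold be read off together from an
average,\\ with the same sample complexity?}
\end{center}
We show that $O(\log(1/\eps))$ successive averages are enough.

\subsection{Our Results}

Let $\mathcal C$ be the class of all halfspaces on $\R^d$, including the two
constant functions.

\begin{definition}[Gaussian Halfspace with RCN]\label{def:rcn}
Let $f\in\mathcal C$ and $0\le\eta<1/2$. A sample $(x,y)\sim\D$ consists of
$x\sim\mathcal N(0,I_d)$ and a label $y\in\{\pm1\}$ with
$\Pr[y\ne f(x)\mid x]=\eta$. The \emph{bias} of $f$ is
$p=\min_{b=\pm1}\Pr[f(x)=b]$. The \emph{error} of a hypothesis $h$ is
$\err(h)=\Pr[h(x)\neq y]$.
\end{definition}

\begin{theorem}[Main Result]\label{thm:main}
Given only $\eps,\delta\in(0,1/2)$ and sample access to a distribution $\D$ as in
Definition~\ref{def:rcn}, Algorithm~\ref{alg:main} does the following with
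probability at least $1-\delta$. It draws at most
\[
N=\widetilde O\left(\frac{d}{(1-2\eta)\eps}
 +\frac{d}{\max\{(1-2\eta)p,\ \eps\}^2}\right)\log(1/\delta)
\]
samples, runs in time $O(dN)$, and returns $h\in\mathcal C$ with
$\err(h)\le\eta+\eps$.
\end{theorem}

The algorithm decides for itself when to stop. If it is instead handed $N$ samples,
we let it return a constant should they run out, and the time bound then holds on
every execution. Theorem~\ref{thm:main} therefore contains the Main Algorithmic
Result of~\cite{DDKWZ23}, and it removes the factor $1/\eps^2$ from the running
time. It also covers unknown $\eta$, for which \cite{DDKWZ23} sketches an extra
argument that costs another factor $1/\eps$ in time. Our logarithmic factors are
displayed in~\eqref{eq:N}; we have not optimized them.

\subsection{Our Techniques}

\paragraph{The Earlier Proof.}
The algorithm of~\cite{DDKWZ23} obtains a warm start from the Chow vector
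$\E[yx]$. For each of about $1/\eps^2$ thresholds, it then runs Riemannian
subgradient descent on a LeakyReLU loss restricted to a band. The analysis bounds
the correlation and the norm of the subgradient, each by cases on the size of the
threshold. It also needs a uniform convergence lemma, an induction with a tuned
step size, and a fast-rate bound from~\cite{MN06} to choose among the candidates.
We keep the warm start and the use of a band, and replace the other steps by an
identity.

\paragraph{An Exact Identity.}
Write the target as $f(x)=\sign(w^*\cdot x+t^*)$ with $\|w^*\|=1$, and put
$v^*=(w^*,t^*)$. For a weight function $K:\R^d\to\R$, consider the statistic
\begin{equation}\label{eq:Z}
Z_K=y\,\Big(K(x)\,x-\nabla K(x),\ \ (d-\|x\|^2)K(x)+x\cdot\nabla K(x)\Big)
\in\R^{d+1}.
\end{equation}
Since $f$ is constant on each side of its hyperplane, integration by parts leaves
only a boundary term, and this term is a scalar multiple of $v^*$. The scalar is
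the length $a$ of the Chow vector times the average of $K$ over the hyperplane.
Normalizing cancels it, and the noise rate is cancelled with it. So there is no
descent to analyze: the only error is sampling error.

\paragraph{Choosing the Weight.}
The weight is there to reduce the variance. We start with $K\equiv1$. Once we have
a vector $v$ within about $\sigma$ of $v^*$, we take for $K$ a tent of width
$\sigma$ around the hyperplane of $v$. Its support has mass about
$a\sigma/(1-2\eta)$. The gradient of the tent adds a large term, of order
$1/\sigma$, to $Z_K$. That term is a multiple of $v$, however, so its fluctuations
are almost parallel to $v^*$ and are almost erased by normalization. Halving the
distance to $v^*$ thus takes about $d/((1-2\eta)a\sigma)$ samples. The excess error
of $v$ is about $a\sigma$, so we stop when $a\sigma\approx\eps$. This gives the
first term of $N$, and the warm start gives the second.

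\subsection{Related and Prior Work}

Learning a halfspace by averaging $yx$ goes back to Servedio~\cite{Ser99}. Our
first loop, which halves a guess for the length of this average, is adapted from
the Initialization procedure of~\cite{DDKWZ23}. Shrinking bands come from
margin-based localization~\cite{BBZ07,ABL17}. For general Gaussian halfspaces,
Diakonikolas, Kane, and Stewart~\cite{DKS18} combine localization by rejection
sampling with the estimation of Chow parameters, and our refinement step is close
in spirit to theirs. Later localization algorithms for adversarial label
noise~\cite{DKLZ24,DKM25} try several centers or thresholds and select a hypothesis
at the end. Short analyses are known for noisy halfspaces with a
margin~\cite{CKST25,DZ25}, where the rate is $1/\eps^2$. Mazumdar, Mukherjee, and
Vardhan~\cite{MMV26} give a cheaper warm start when the noise decays away from the
boundary; for refinement under RCN they follow~\cite{DDKWZ23}. We know of no
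earlier proof of the main theorem of~\cite{DDKWZ23} other than the original one.

Our identity is a form of Stein's Gaussian integration by parts~\cite{Ste81}. The
first $d$ coordinates of $Z_K$ form a weighted average derivative estimator, a
classical tool for single-index models~\cite{PSS89,NS93}. Hristache, Juditsky, and
Spokoiny~\cite{HJS01} improve average derivative estimators iteratively, by
adapting a kernel to the current estimate. For $K\equiv1$, the last coordinate is
minus the trace of the statistic $y(xx^\top-I)$ behind Li's principal Hessian
directions~\cite{Li92}. What we add is the combination~\eqref{eq:Z}, in which the
direction and the threshold carry the same unknown scalar for every $K$, and the
observation that normalization absorbs its one large term.

\subsection{Preliminaries}

Norms are Euclidean, $\varphi$ is the standard normal density, and
$\beta=1-2\eta$. Thus $\E[y\mid x]=\beta f(x)$ and
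$\err(h)=\eta+\beta\Pr[h(x)\ne f(x)]$. The notation $\widetilde O$ hides factors
polylogarithmic in its argument. Time is measured in operations on real numbers.
Like the algorithm of~\cite{DDKWZ23}, ours evaluates elementary functions and
normal probabilities of intervals, which we count as single operations.

For $v=(w,t)\in\R^d\times\R$, let
\[
\ell_v(x)=w\cdot x+t,\qquad h_v=\sign(\ell_v),\qquad \nu(v)=\|w\|.
\]
We call $v$ \emph{normalized} if $\nu(v)=1$. A nonconstant target is $f=h_{v^*}$
for a normalized $v^*=(w^*,t^*)$, and we set $a=2\beta\varphi(t^*)$. The Gaussian
tail bound $p\le\frac12e^{-(t^*)^2/2}$ gives
\begin{equation}\label{eq:a}
\beta p\le a\le e^{-(t^*)^2/2}.
\end{equation}
We write $\E_H$ for expectation over the Gaussian measure on the target
hyperplane, that is, over $x=-t^*w^*+g$ with $g$ a standard Gaussian in
$(w^*)^\perp$. For a constant target we set $a=0$ and let $v^*$ be any normalized
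vector. Then \eqref{eq:a} still holds, and this case will end in
Lemma~\ref{lem:init}.

\begin{fact}[Normalization]\label{fact:norm}
If $\lambda\ge0$ and $\|u-\lambda v^*\|\le r$, then $|\nu(u)-\lambda|\le r$. If
also $\nu(u)>0$, then $\|u/\nu(u)-v^*\|\le(2+|t^*|)\,r/\nu(u)$.
\end{fact}
\begin{proof}
The first claim is the triangle inequality. For the second, write
$u-\nu(u)v^*=(u-\lambda v^*)+(\lambda-\nu(u))v^*$ and use $\|v^*\|\le1+|t^*|$.
\end{proof}

Our only concentration tool is the median of means, whose standard proof is
recalled in Appendix~\ref{app:mean}.

\begin{fact}[Median of Means]\label{fact:mean}
Let $X\in\R^m$ be a random vector with $\E\|X\|^2\le M$, let $\tau>0$, and let
$\delta'\in(0,1/2)$. There is a procedure $\Mean(X,M,\tau)$ that uses
$n=O(\lceil M/\tau^2\rceil\log(1/\delta'))$ independent copies of $X$ and time
$O(mn)$, and whose output is within distance $\tau$ of $\E X$ with probability at
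least $1-\delta'$.
\end{fact}
We say that a call to $\Mean$ is \emph{accurate} if its output is within $\tau$ of
$\E X$.

\section{Learning Gaussian Halfspaces by Repeated Averaging}

This section proves Theorem~\ref{thm:main}. Algorithm~\ref{alg:main} uses the
statistic~\eqref{eq:Z} with two kinds of weight. The weight $K\equiv1$ gives
\[
Z_1=y\,(x,\ d-\|x\|^2),\qquad \E\|Z_1\|^2=3d.
\]
For a normalized $v=(w,t)$ and a width $\sigma>0$, define the band, its mass, and
the tent weight by
\[
B=\{x:|\ell_v(x)|<\sigma\},\qquad
P=\Pr[x\in B]=\int_{t-\sigma}^{t+\sigma}\varphi,\qquad
K=\max\{0,\ 1-|\ell_v|/\sigma\}.
\]
Almost everywhere, $\nabla K=-\ind_B\,h_v\,w/\sigma$, and hence
$x\cdot\nabla K=\ind_B\,(h_v\,t-|\ell_v|)/\sigma$. Substituting
into~\eqref{eq:Z} gives
\begin{equation}\label{eq:UV}
Z_K=U+\frac{V}{\sigma}\,v,\quad\text{where}\quad
U=y\,\ind_B\Big(Kx,\ (d-\|x\|^2)K-\frac{|\ell_v|}{\sigma}\Big),\quad
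V=y\,\ind_B\,h_v .
\end{equation}

\begin{algorithm}[ht]
\caption{Main Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\eps$, $\delta$, sample access to $\D$.
\Statex The $j$th call to $\Mean$ uses fresh samples and $\delta'=\delta/(2j^2)$.
\State $T\gets2+\sqrt{2\ln(16/\eps)}$
\For{$\alpha=1,\frac12,\frac14,\dots$}\Comment{Initialization}
  \State $u\gets\Mean\big(Z_1,\ 3d,\ \alpha/(4T^3)\big)$;\quad $\hat a\gets\nu(u)$
  \State \textbf{if} $\hat a\ge\alpha$ \textbf{then} leave the loop
  \State \textbf{if} $\alpha\le\eps/4$ \textbf{then return} the constant
         $\sign(\Mean(y,1,\eps/2))$\label{line:const}
\EndFor
\State $v\gets u/\nu(u)$;\quad $\sigma\gets1/(2T)$\label{line:start}
\While{$\hat a\sigma>\eps/8$}\Comment{Refinement; $U,V,P$ refer to the current
$(v,\sigma)$}
  \State $(\widehat U,\widehat V)\gets
          \Mean\big((U,V),\ 3dT^4P,\ \hat a\sigma/(64T^2)\big)$\label{line:est}
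  \State $u\gets\widehat U+\widehat Vv/\sigma$;\quad $v\gets u/\nu(u)$;\quad
         $\sigma\gets\sigma/2$
\EndWhile
\State \Return $h_v$
\end{algorithmic}
\end{algorithm}

The analysis maintains one invariant. We call $(v,\sigma)$ \emph{good} if $v$ is
normalized and
\[
2+|t^*|\le T,\qquad 0<\sigma\le\frac1{2T},\qquad \|v-v^*\|\le\frac{\sigma}{2T}.
\]

\subsection{The Identity}

\begin{lemma}\label{lem:identity}
If the target is nonconstant and $K:\R^d\to\R$ is bounded and Lipschitz, then
\[
\E[Z_K]=a\,\E_H[K]\,v^*.
\]
\end{lemma}
\begin{proof}
An orthogonal change of coordinates acts in the same way on the first $d$ entries
of both sides and fixes the last entry. So assume $w^*=e_1$, that is,
$f(x)=\sign(x_1+t^*)$. Fix $j\in\{1,\dots,d\}$ and let $G$ be $K$ or $-x_jK$. Then
$G$ is locally Lipschitz, $G$ and $\partial_jG$ grow at most linearly, and almost
everywhere
\[
(x_jG-\partial_jG)\,\varphi(x_j)=-\partial_j\big(G\,\varphi(x_j)\big).
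\]
Multiply by $f$ and integrate over $x_j$. If $j\ne1$, then $f$ does not depend on
$x_j$ and the integral is zero. If $j=1$, each of the half-lines $x_1>-t^*$ and
$x_1<-t^*$ contributes $\varphi(t^*)\,G(-t^*,x_2,\dots,x_d)$. Averaging over the
other coordinates and using $\E[y\mid x]=\beta f(x)$, we get
\[
\E\big[y\,(x_jG-\partial_jG)\big]=a\,\E_H[G]\,\ind\{j=1\}.
\]
The choice $G=K$ gives the first $d$ entries of the lemma. Now take $G=-x_jK$ and
sum over $j$. The left side becomes
$\E[y\,((d-\|x\|^2)K+x\cdot\nabla K)]$. The right side becomes
$a\,\E_H[-x_1K]=a\,\E_H[K]\,t^*$, because $x_1=-t^*$ on the hyperplane.
\end{proof}

\subsection{Initialization}

\begin{lemma}\label{lem:init}
Suppose that all calls to $\Mean$ in the first loop are accurate. Then every
$\alpha$ that is tried satisfies $\alpha\ge\max\{a/4,\eps/8\}$. If the loop returns
a constant, its error is at most $\eta+\eps$. Otherwise
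$0<\hat a/2\le a\le2\hat a$, and the pair in line~\ref{line:start} is good.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:identity}, $\E[Z_1]=av^*$; for a constant target, both sides are
zero. Fact~\ref{fact:norm} gives $|\hat a-a|\le\alpha/2$ in every iteration, so
$\hat a<\alpha$ implies $a<2\alpha$. Hence $\alpha$ is halved only when
$\alpha>\max\{a/2,\eps/4\}$. As $a\le1$, the first claim follows.

If line~\ref{line:const} returns, then $\beta p\le a<2\alpha\le\eps/2$. The better
of the two constants has error $\eta+\beta p$. Their errors differ by $|\E y|$, and
the worse one can be chosen only if $|\E y|\le\eps/2$. The output therefore has
error at most $\eta+\eps$.

Otherwise $\hat a\ge\alpha$, so $|\hat a-a|\le\hat a/2$. By~\eqref{eq:a},
$e^{-(t^*)^2/2}\ge a\ge\alpha/2\ge\eps/16$, which gives $2+|t^*|\le T$.
Fact~\ref{fact:norm} now yields
$\|v-v^*\|\le T\alpha/(4T^3\hat a)\le1/(4T^2)=\sigma/(2T)$.
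\end{proof}

\subsection{Refinement}

In the next two lemmas the target is nonconstant, so $a>0$. The first lemma
collects what we need to know about the band.

\begin{lemma}\label{lem:band}
If $(v,\sigma)$ is good, then
\begin{enumerate}
\item[(i)] $\E_H[K]\ge1/2$;
\item[(ii)] $\beta P\le3a\sigma$;
\item[(iii)] $\E\|(U,V)\|^2\le3dT^4P$;
\item[(iv)] $\err(h_v)\le\eta+3a\sigma+\eps/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta=\|v-v^*\|\le\sigma/(2T)$, and note that
$\ell_v(x)-\ell_{v^*}(x)=(w-w^*)\cdot x+(t-t^*)$.

(i) At a point $x=-t^*w^*+g$ of the target hyperplane, $\ell_{v^*}(x)=0$. Hence
\[
\E_H|\ell_v|\le\Delta|t^*|+\E|(w-w^*)\cdot g|+\Delta\le(2+|t^*|)\Delta\le\sigma/2.
\]
The claim follows from $K\ge1-|\ell_v|/\sigma$.

(ii) The band is the event that the standard normal variable $z=w\cdot x$ lies in
an interval of length $2\sigma$. On this interval $|z+t^*|\le\sigma+\Delta\le1/T$,
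so $|z|\le T$ and $\varphi(z)\le e^{|t^*|/T}\varphi(t^*)\le3\varphi(t^*)$. Thus
$\beta P\le6\beta\sigma\varphi(t^*)=3a\sigma$.

(iii) By~\eqref{eq:UV},
$\|(U,V)\|^2\le\ind_B\,\big(\|x\|^2+2(d-\|x\|^2)^2+3\big)$. Given $z$, the variable
$\|x\|^2-z^2$ is chi-squared with mean $d-1$ and variance $2(d-1)$. For $|z|\le T$,
the conditional mean of the expression in parentheses is therefore
\[
z^2+(d-1)+2(1-z^2)^2+4(d-1)+3\ \le\ T^2+2T^4+5d\ \le\ 3dT^4,
\]
where we used $T\ge2$.

(iv) If $h_v(x)\ne f(x)$, then $|\ell_v(x)|\le|\ell_v(x)-\ell_{v^*}(x)|$. So either
$x\in B$, or $|(w-w^*)\cdot x|\ge\sigma-\Delta>T\Delta$. The latter event has
probability at most $2e^{-T^2/2}\le\eps/8$. Hence
$\err(h_v)\le\eta+\beta P+\eps/8$, and (ii) applies.
\end{proof}

The second lemma shows that one round of refinement preserves the invariant.

\begin{lemma}\label{lem:halve}
Let $(v,\sigma)$ be good, and let $(\widehat U,\widehat V)$ be within distance
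$\tau=a\sigma/(32T^2)$ of $\E[(U,V)]$. Then $u=\widehat U+\widehat Vv/\sigma$
satisfies $\nu(u)>0$, and $(u/\nu(u),\,\sigma/2)$ is good.
\end{lemma}
\begin{proof}
Let $\zeta=\widehat U-\E U$ and $\xi=\widehat V-\E V$. By~\eqref{eq:UV} and
Lemma~\ref{lem:identity},
\[
u=a\,\E_H[K]\,v^*+\zeta+\frac{\xi}{\sigma}\,v
 =\lambda v^*+\zeta+\xi\,\frac{v-v^*}{\sigma},
\qquad\text{where }\lambda=a\,\E_H[K]+\frac{\xi}{\sigma}.
\]
Since $\|v-v^*\|\le\sigma$, we have $\|u-\lambda v^*\|\le2\tau\le a/16$. By
Lemma~\ref{lem:band}(i), $\lambda\ge a/2-a/32$. Fact~\ref{fact:norm} gives
$\nu(u)\ge a/4$, and then
\[
\left\|\frac{u}{\nu(u)}-v^*\right\|\le\frac{T\cdot2\tau}{a/4}
=\frac{\sigma/2}{2T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.} Consider the execution for as long as all calls to $\Mean$
have been accurate. If the second loop is reached, then by Lemma~\ref{lem:init} it
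starts from a good pair, and $0<\hat a/2\le a\le2\hat a$. The tolerance in
line~\ref{line:est} is thus at most $a\sigma/(32T^2)$, so Lemma~\ref{lem:halve}
keeps the pair good. The second-moment bound passed to the next call is therefore
valid: this is immediate in the first loop, and it is Lemma~\ref{lem:band}(iii) in
the second.

Since the samples are fresh, the $j$th call is the first inaccurate one with
probability at most $\delta/(2j^2)$. These bounds sum to less than $\delta$, and
from now on we assume that all calls are accurate. A constant output has error at
most $\eta+\eps$ by Lemma~\ref{lem:init}. Otherwise the algorithm stops at a good
pair with $a\sigma\le2\hat a\sigma\le\eps/4$, and Lemma~\ref{lem:band}(iv) gives
$\err(h_v)\le\eta+\eps$.

\emph{Complexity.} As $\alpha\ge\eps/8$ and $\hat a\le2$, there are
$O(\log(1/\eps))$ calls. Each of them has $\log(1/\delta')=O(L)$, where
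$L=\log(T/\delta)$.

An iteration of the first loop uses $O(dT^6L/\alpha^2)$ samples. These bounds form
a geometric series, which by Lemma~\ref{lem:init} sums to
$O(dT^6L/\max\{a,\eps\}^2)$. This also covers the $O(L/\eps^2)$ samples of
line~\ref{line:const}, which are drawn only when $\alpha\le\eps/4$.

By Lemma~\ref{lem:band}(ii), an iteration of the second loop uses
\[
O\left(\Big(1+\frac{dT^8P}{(a\sigma)^2}\Big)L\right)
=O\left(\frac{dT^8L}{\beta\,a\sigma}\right)
\]
samples. It is executed only if $a\sigma\ge\hat a\sigma/2>\eps/16$, so this
geometric series sums to $O(dT^8L/(\beta\eps))$. Since $a\ge\beta p$ and
$T^2=O(\log(1/\eps))$, the total is
\begin{equation}\label{eq:N}
N=O\left(\left(\frac{d\log^4(1/\eps)}{\beta\eps}
+\frac{d\log^3(1/\eps)}{\max\{\beta p,\eps\}^2}\right)
\log\frac{\log(2/\eps)}{\delta}\right),
\end{equation}
which has the stated form. Each statistic is computed from a sample in time $O(d)$,
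so by Fact~\ref{fact:mean} the running time is $O(dN)$.
\end{proof}

\section{Conclusion}

The two terms in the sample complexity of~\cite{DDKWZ23} are the costs of
estimating one statistic under two weights: a constant weight to find the
hyperplane, and a narrow weight to refine it. The identity behind this statistic
uses the Gaussian density and the fact that the noise rate is the same everywhere.
It would be interesting to know whether an approximate version of it leads to an
equally short analysis for other marginals.

\appendix
\section{Proof of Fact~\ref{fact:mean}}\label{app:mean}

The median of means goes back to~\cite{NY83}, and the coordinatewise version used
here is folklore. Let $k$ be the least odd integer with $k\ge32\ln(1/\delta')$.
Average $k$ independent blocks of $\lceil24M/\tau^2\rceil$ copies of $X$, and
return the coordinatewise median $\hat\mu$ of the block means $\mu_1,\dots,\mu_k$.
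With linear-time selection this takes time $O(mn)$.

Let $\mu=\E X$ and $S=\{i:\|\mu_i-\mu\|^2\le\tau^2/3\}$. Since
$\E\|\mu_i-\mu\|^2\le\tau^2/24$, Markov's inequality puts each $i$ in $S$ with
probability at least $7/8$. By Hoeffding's inequality, $|S|\ge3k/4$ except with
probability $e^{-k/32}\le\delta'$. Suppose that $|S|\ge 3k/4$. In any one
coordinate, at least $k/2$ of the block means are no closer to $\mu$ than $\hat\mu$
is, and at least $|S|-k/2\ge|S|/3$ of these have their index in $S$. Summing squared
errors over the coordinates gives
\[
\|\hat\mu-\mu\|^2\le\frac{3}{|S|}\sum_{i\in S}\|\mu_i-\mu\|^2\le\tau^2,
\]
as required. \qed

\end{document}
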